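\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\ufp}{\mathrm{ufp}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\uls}{\mathrm{uls}}
\newcommand{\TS}{\mathrm{2Sum}}
\newcommand{\ORS}{\mathrm{ORS}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{A note on the worst-case error of Bailey's addition\\ before renormalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang bounded the error of Bailey's addition diagram for $n$-term floating-point expansions, before renormalization, by about $(n-1)(3^n-2^n)u^{n+1}$ times the size of the operands. We determine the true worst case in binary arithmetic with ties-to-even, precision $p\ge4$, $u=2^{-p}$ and unbounded exponents. For ulp-nonoverlapping inputs and every $n\ge3$ we find it exactly; its leading term is $2^nu^{n+1}$. Under Priest's and Bailey's stricter nonoverlapping conditions the exponential factor disappears: for every $n\ge4$ the sharp leading terms are $8u^{n+1}$ and $3u^{n+1}$. Explicit examples show that a factor $2^n$ returns, even under Bailey's condition, if ties are broken toward or away from zero ($n\le p$), or if the additions follow either of two other natural orders ($2n-2\le p$).
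\end{abstract}

\section{Introduction}
A floating-point expansion (FPE) stores a high-precision number as a short list of machine numbers. Quad-double arithmetic \cite{HLB} is the case of four terms. Its fast addition, often called Bailey's addition, combines terms of equal index and sends the rounding errors through a triangular array of 2Sum operations. It then adds up the last errors in ordinary arithmetic and renormalizes. Before renormalization, only that last sum loses information.

How large is the loss for $n$ terms? Popescu \cite{Popescu} gave the bound $(n-1)2^nu^{n+1}(|x_0|+|y_0|)$, where $x_0,y_0$ are the leading terms of the operands and $u$ is the unit roundoff. Yang \cite{Yang} refuted a step in its proof. By counting paths in the array, Yang obtained instead
\begin{equation}\label{eq:yang}
\gamma_{n-1}u^n\bigl(3^n(1+\gamma_n)-2^n\bigr)(|x_0|+|y_0|),\qquad \gamma_k=\frac{ku}{1-ku},
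\end{equation}
and left its tightness open \cite[Theorem 4.1]{Yang}. Tight bounds are known for double-word addition \cite{JMP,YangDW}, and Zhang and Aiken \cite{ZA} derive bounds by computer for small networks of fixed size. Those results do not address the dependence on $n$.

We determine how far \eqref{eq:yang} can be improved. The table gives the worst-case error in units of $u^{n+1}\ufp(|x_0|+|y_0|)$, up to a factor $1+O(u)$ that is uniform in $n$. The input classes are defined in Section~\ref{sec:prelim}, and the precision is $p\ge4$.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Inputs & Ties & Order of additions & Worst case & Range\\
\midrule
ulp & to even & diagram & $2^n$ & $n\ge3$\\
$\cP$ & to even & diagram & $8$ & $n\ge4$\\
$\cB$ & to even & diagram & $3$ & $n\ge4$\\
\midrule
$\cB$, $\cP$ or ulp & to zero & diagram & between $2^{n-2}$ and $2^{n}$ & $3\le n\le p$\\
$\cB$, $\cP$ or ulp & away from zero & diagram & between $2^{n-2}$ and $2^{n+1}$ & $3\le n\le p$\\
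$\cB$, $\cP$ or ulp & to even & forward or listed & between $2^{n-2}$ and $96\cdot2^{n}$ & $3\le n\le \frac p2+1$, $p\ge8$\\
\bottomrule
\end{tabular}
\end{center}

For $n=4$, the constant $195$ of \eqref{eq:yang} becomes $16$, $8$ or $3$, and none of these can be lowered. In the first row we obtain the exact maximum, with all higher-order terms. The last three rows determine the growth but not the constants. They show that the absence of growth in the second and third rows depends on both the tie-breaking rule and the order of the additions.

\section{Notation and Preliminaries}\label{sec:prelim}
We use binary floating-point (FP) numbers of precision $p\ge4$ with unbounded exponents. Put
\[
u=2^{-p},\qquad v=2u,\qquad G_r=1+v+\dots+v^{r-1}<\frac1{1-v}.
\]
For real $a\ne0$, $\ufp(a)$ is the largest power of two not exceeding $|a|$, and $\ulp(a)=v\,\ufp(a)$. Both vanish at $0$. We write $g\mid a$ for $a\in g\mathbb Z$. For a nonzero FP number $a$, $\uls(a)$ is the largest power of two dividing $a$. If $g$ is a power of two, then
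\begin{equation}\label{eq:fit}
0<|a|<g\quad\Longrightarrow\quad |a|+\uls(a)\le g .
\end{equation}

$\RN$ denotes rounding to nearest, with an arbitrary tie-breaking rule unless one is named. We write $\TS(a,b)=(s,t)$, where $s=\RN(a+b)$ and $t=a+b-s$ is again an FP number. $\ORS(a_0,\dots,a_m)$ is the recursive FP sum starting from $a_0$.

\begin{lemma}\label{lem:basic}
Let $(s,t)=\TS(a,b)$ and let $g$ be a power of two.
\begin{enumerate}
\item[(a)] $|t|\le\min(|a|,|b|)$.
\item[(b)] If $g$ divides $a$ and $b$, then it divides $s$ and $t$.
\item[(c)] If $|a+b|\le2g$, then $|t|\le ug$. Every multiple of $vg$ in $[-2g,2g]$ is an FP number.
\item[(d)] If $t\ne0$, then $2\ufp(t)\mid s$. Under ties-to-even, $4\ufp(t)\mid s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a)--(c) are standard; see \cite{Shewchuk} and \cite[Lemmas 3.1 and 4.3]{Yang}. For (d), let $d=\ulp(a+b)$. Then $d\mid s$ and $|t|\le d/2$. If $|t|<d/2$, then $4\ufp(t)\le d$. If $|t|=d/2$, then $2\ufp(t)=d$, and ties-to-even gives $2d\mid s$.
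\end{proof}

We say that $b$ \emph{passes through} $a$ if $\TS(a,b)=(a,b)$. This holds when $|b|<\frac u2\ufp(a)$, in particular when $|b|<8u^2\ufp(a)$. If $ab>0$, or if $|a|$ is not a power of two, then $|b|<u\,\ufp(a)$ is enough.

\begin{definition}
An FPE $(x_0,\dots,x_{n-1})$ is ulp-nonoverlapping, $\cP$-nonoverlapping (Priest) or $\cB$-nonoverlapping (Bailey) if every nonzero $x_j$ with $j\ge1$ satisfies, respectively,
\[
|x_j|\le\ulp(x_{j-1}),\qquad |x_j|<\ulp(x_{j-1}),\qquad |x_j|\le\tfrac12\ulp(x_{j-1}).
\]
\end{definition}
Each class contains the next, and zeros occur only at the end.

Algorithm~\ref{alg} is the recurrence of the diagram analyzed in \cite[Section 4]{Yang}, with the last sum accumulated as in \cite[Algorithm 9]{Yang}. That listing orders the other additions differently from the diagram; we treat it in Section~\ref{sec:variants}.

\begin{algorithm}[H]
\caption{BaileyAdd$(x_0,\dots,x_{n-1},y_0,\dots,y_{n-1})$, before renormalization}\label{alg}
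\begin{algorithmic}[1]
\FOR{$j\leftarrow0$ \TO $n-1$}
\STATE $(e_{j,j},f_{j,j})\leftarrow\TS(x_j,y_j)$
\FOR{$k\leftarrow j-1$ \textbf{down to} $0$}
\STATE $(e_{k,j},f_{k,j})\leftarrow\TS(e_{k+1,j},f_{k,j-1})$
\ENDFOR
\ENDFOR
\STATE $e_{0,n}\leftarrow\ORS(f_{0,n-1},\dots,f_{n-1,n-1})$
\RETURN $e_{0,0},\dots,e_{0,n}$
\end{algorithmic}
\end{algorithm}

We call $k$ the row and $j$ the column. The error and the scale are
\[
E=\Bigl|\sum_{j<n}(x_j+y_j)-\sum_{j\le n}e_{0,j}\Bigr|=\Bigl|\sum_{k<n}f_{k,n-1}-e_{0,n}\Bigr|,
\qquad \sigma=\ufp(|x_0|+|y_0|).
\]
We always assume $\sigma\ne0$.

In proofs of upper bounds we make two reductions. First, exchanging $x_j$ and $y_j$ whenever $|x_j|<|y_j|$ does not change the computation. It also preserves each input class, because $\ulp$ is monotone in the magnitude. So we assume $|x_j|\ge|y_j|$ for all $j$. Second, we scale so that $\sigma=1$. Then $|x_0|<2$ and $|y_0|<1$, and for $j\ge1$
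\begin{equation}\label{eq:sizes}
\begin{array}{lll}
\text{ulp:} & |x_j|\le v^j, & |y_j|\le v^j/2,\\
\cP: & |x_j|<2u^j, & |y_j|<u^j,\\
\cB: & |x_j|\le u^j, & |y_j|\le u^j/2.
\end{array}
\end{equation}

\section{Review of Recursive Summation}
The errors in one column of Algorithm~\ref{alg} turn out to be nonoverlapping in Shewchuk's sense \cite{Shewchuk}, apart from one boundary case. This section studies sums of such lists.

\begin{definition}
A list $(a_k)$ of FP numbers is \emph{almost $\cS$-nonoverlapping} if, whenever $i<k$ and $a_i\ne0$, either
\begin{enumerate}
\item[(i)] $|a_k|<\uls(a_i)$, or
\item[(ii)] $|a_k|=\uls(a_i)$ and $|a_{k+r}|\le v^r|a_k|$ for all $r\ge1$.
\end{enumerate}
It is \emph{$\cS$-nonoverlapping} if (i) always holds. Zeros may occur anywhere.
\end{definition}
Both properties are inherited by sublists.

\begin{lemma}\label{lem:tail}
In an almost $\cS$-nonoverlapping list, any $r$ terms after a nonzero $a_i$ have total magnitude at most $G_r\uls(a_i)$. In an $\cS$-nonoverlapping list the total is less than $\uls(a_i)$.
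\end{lemma}
\begin{proof}
We use induction on $r$, and may assume that the first chosen term $a_k$ is nonzero. In case (ii) the bound is immediate. In case (i), the induction hypothesis and \eqref{eq:fit} bound the total by
\[
|a_k|+G_{r-1}\uls(a_k)\le G_r\bigl(|a_k|+\uls(a_k)\bigr)\le G_r\uls(a_i).
\]
If (ii) never occurs, the same induction gives a total less than $|a_k|+\uls(a_k)\le\uls(a_i)$.
\end{proof}

We first sum from the tail, starting from an arbitrary number.

\begin{lemma}\label{lem:rors}
Let ties be broken to even or to zero. Let $(a_0,\dots,a_m)$ be almost $\cS$-nonoverlapping, let $X$ be a power of two, and let $Q_{m+1}$ be an FP number with $|Q_{m+1}|\le X$. Put $Q_k=\RN(Q_{k+1}+a_k)$.
\begin{enumerate}
\item[(a)] If $|a_l|\le uX$ for all $l>k$, then $|Q_{k+1}|\le X$.
\item[(b)] If $a_k\ne0$ and $\uls(a_k)\le X/2$, then $|Q_{k+1}|\le X+\uls(a_k)$.
\end{enumerate}
\end{lemma}
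\begin{proof}
Both roundings are odd and monotone, and satisfy $\RN(X+uX)=X$. This gives (a).

We prove (b) by downward induction on $k$. Let $g=\uls(a_k)$. If all later terms vanish, there is nothing to prove. Otherwise let $a_l$ be the next nonzero term, so that $Q_{k+1}=Q_l$.
\begin{itemize}
\item If $|a_l|=g$, the terms after $a_l$ are at most $vg\le uX$ in magnitude. By (a), $|Q_{l+1}|\le X$.
\item If $|a_l|<g$, then $|Q_{l+1}|\le X+\uls(a_l)$ by induction, and $|a_l|+\uls(a_l)\le g$.
\end{itemize}
In both cases $|Q_{l+1}+a_l|\le X+g$. The number $X+g$ is an FP number if $g\ge vX$, and it rounds to $X$ otherwise. Hence $|Q_l|\le X+g$.
\end{proof}

Next we sum from the head.

\begin{lemma}\label{lem:ors}
Let $n\ge3$, and let $(a_0,\dots,a_{n-1})$ be almost $\cS$-nonoverlapping with all $|a_k|\le\theta$, where $\theta$ is a power of two. Put $\Delta=|\ORS(a_0,\dots,a_{n-1})-\sum a_k|$.
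\begin{enumerate}
\item[(a)] $\Delta\le v\theta G_{n-2}$.
\item[(b)] If the list is $\cS$-nonoverlapping and $\Delta\ne0$, then some nonzero $a_i$ satisfies $\uls(a_i)\le u\theta$ and $\Delta\le u\theta+\sum_{l>i}|a_l|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\Delta\ne0$. Let $k\ge1$ be the first index for which $P=a_0+\dots+a_k$ is not an FP number. By Lemma~\ref{lem:basic}(a),
\[
\Delta\le|P-\RN(P)|+\sum_{l>k}|a_l|.
\]
\begin{itemize}
\item Suppose $|P|>2\theta$. Then $|P-\RN(P)|\le|P|-2\theta$. Lemma~\ref{lem:tail}, applied to the first nonzero term, gives
\[
\Delta\le\sum_l|a_l|-2\theta\le\theta(1+G_{n-1})-2\theta=v\theta G_{n-2}.
\]
For an $\cS$-nonoverlapping list this case cannot occur, since then $\sum|a_l|<2\theta$.
\item Suppose $|P|\le2\theta$. By Lemma~\ref{lem:basic}(c), $|P-\RN(P)|\le u\theta$ and $v\theta\nmid P$. So some nonzero $a_i$ with $i\le k$ has $\uls(a_i)\le u\theta$, which proves (b). At most $n-2$ terms follow $a_k$. Lemma~\ref{lem:tail} therefore gives $\Delta\le u\theta(1+G_{n-2})\le v\theta G_{n-2}$.\qedhere
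\end{itemize}
\end{proof}

\section{The Worst Case of the BaileyAdd Algorithm}
The path count behind \eqref{eq:yang} lets every addition in a column commit its largest possible error. In fact those errors occupy essentially disjoint bit positions, so together they are at most about twice the largest one. This leads to our main result, which needs no upper limit on $n$.

\begin{theorem}\label{thm:main}
Let $p\ge4$ and let ties be broken to even. Let $W_{\ulp}$, $W_\cP$ and $W_\cB$ be the suprema of $E/\sigma$ in Algorithm~\ref{alg} over pairs of $n$-term inputs in the three classes. Then
\begin{align*}
W_{\ulp}&=2^nu^{n+1}\bigl(1+2u+\dots+(2u)^{n-3}\bigr) &&(n\ge3),\\
(8-4u)u^{n+1}\le W_\cP&\le8u^{n+1} &&(n\ge4),\\
3u^{n+1}\le W_\cB&\le(3+2u)u^{n+1} &&(n\ge4).
\end{align*}
All three upper bounds hold for $n\ge3$. Each lower bound is attained by inputs with $|x_0|+|y_0|\le(1+5u^2)\sigma$.
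\end{theorem}

Since $\sigma\le|x_0|+|y_0|$, the leading constants are also sharp in the normalization of \eqref{eq:yang}.

The proof needs two lemmas. Put $y_n=0$, $f_{j,j-1}=y_j$ and $e_{j+1,j}=x_j$, so that line 4 of Algorithm~\ref{alg} also describes line 2. Let
\[
L_j=(f_{0,j},\dots,f_{j,j},f_{j+1,j}).
\]
For $j\ge1$, column $j$ adds the terms of $L_{j-1}$ to $x_j$, starting from the tail. This is Shewchuk's Grow-Expansion. The first lemma adapts his nonoverlapping and nonadjacency invariants \cite{Shewchuk} (see also \cite[Theorem 3.6]{Yang}) to the whole array.

\begin{lemma}\label{lem:structure}
Let the inputs be ulp-nonoverlapping, with $|x_l|\ge|y_l|$ for all $l$. Let $\kappa=4$ for ties-to-even and $\kappa=2$ for any other rule. Every term of $L_j$ satisfies $|f_{k,j}|\le|y_k|$. If $f_{k,j}\ne0$, then
\begin{equation}\label{eq:div}
\min\bigl(\ulp(y_{k-1}),\,\kappa\,\ufp(f_{k,j})\bigr)\ \big|\ f_{i,j}\qquad\text{for all }i<k.
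\end{equation}
The list $L_j$ is almost $\cS$-nonoverlapping. It is $\cS$-nonoverlapping if the inputs are $\cP$-nonoverlapping.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(a), $|y_k|=|f_{k,k-1}|\ge|f_{k,k}|\ge\dots\ge|f_{k,j}|$.

Let $g$ be the minimum in \eqref{eq:div}. It divides $x_l$ and $y_l$ for $l<k$, because these FP numbers are at least $|y_{k-1}|$ in magnitude. By Lemma~\ref{lem:basic}(d) and the monotonicity just shown, it also divides $e_{k,l}$ for $k\le l\le j$. Up to column $j$, rows $0,\dots,k-1$ are computed from these numbers by 2Sum alone. So Lemma~\ref{lem:basic}(b) gives \eqref{eq:div}.

Both arguments of the minimum are at least $|f_{k,j}|$, and the second is strictly larger. Hence $|f_{k,j}|\le\uls(f_{i,j})$ whenever $i<k$ and $f_{i,j}\ne0$. Equality forces $|f_{k,j}|=|y_k|=\ulp(y_{k-1})$, which is impossible for $\cP$-nonoverlapping inputs. When it does occur, $|f_{k+r,j}|\le|y_{k+r}|\le v^r|f_{k,j}|$, as required.
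\end{proof}

\begin{lemma}\label{lem:size}
Assume the reductions of Section~\ref{sec:prelim}, and let $1\le j\le n$.
\begin{enumerate}
\item[(a)] For ulp-nonoverlapping inputs and ties to even or to zero, all terms of $L_{j-1}$ have magnitude at most $v^j/2$.
\item[(b)] Let ties be broken to even. Put $X_j=2u^j$ in class $\cP$ and $X_j=u^j$ in class $\cB$. The first nonzero term of $L_{j-1}$ has magnitude at most $2X_j$. Every later term satisfies $|f_{k,j-1}|<X_j$ or, in class $\cB$ only, $|f_{k,j-1}|=|y_k|=X_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last term $y_j$ of $L_{j-1}$ meets all requirements by \eqref{eq:sizes}. Also $|f_{0,0}|\le u$, so both statements hold for $j=1$. For the induction step write $a_k=f_{k,j-1}$ and $Q_k=e_{k,j}$. A row with $a_k=0$ has $f_{k,j}=0$ and can be ignored.

(a) Apply Lemma~\ref{lem:rors}(b) with $X=v^j$. It gives $|Q_{k+1}+a_k|\le X+2|a_k|\le2X$. Hence $|f_{k,j}|\le uX=v^{j+1}/2$.

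(b) Let $X=X_j$, so that $X_{j+1}=uX$. Let $a_i$ be the first nonzero term, and consider a nonzero $a_k$ with $k>i$. If $|a_k|<X$, then Lemma~\ref{lem:rors}(b) and \eqref{eq:fit} give $|Q_{k+1}+a_k|\le2X$. Otherwise we are in class $\cB$ with $|a_k|=|y_k|=X$. The later terms are then at most $uX$ in magnitude, and Lemma~\ref{lem:rors}(a) gives the same bound. It follows that $|Q_{i+1}|\le2X$ and $|Q_{i+1}+a_i|\le4X$. Therefore
\[
|f_{i,j}|\le2uX,\qquad |f_{k,j}|\le uX\quad(i<k\le j).
\]

It remains to examine a term with $|f_{k,j}|=uX$ that is preceded by a nonzero term of $L_j$. That earlier term is not a multiple of $4uX$. So \eqref{eq:div}, with $\kappa=4$, forces $\ulp(y_{k-1})\le2uX$.
\begin{itemize}
\item In class $\cB$ this gives $|y_k|\le uX$. Hence $|y_k|=|f_{k,j}|=uX$, which is the allowed exception.
\item In class $\cP$ it gives $|a_k|\le|y_k|<2uX$, and then $|a_l|\le|y_l|<2u^2X<uX/2$ for $l>k$. Since $|x_j|\le(1-u)X$, adding these small terms leaves $|Q_{k+1}|\le(1-u)X$. Thus $|Q_{k+1}+a_k|<(1+u)X$. The rounding error of such a number is less than $uX$, a contradiction.\qedhere
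\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Let $a_k=f_{k,n-1}$ for $0\le k<n$, and assume $E\ne0$. For ulp-nonoverlapping inputs, Lemmas~\ref{lem:structure} and \ref{lem:size}(a) allow us to use Lemma~\ref{lem:ors}(a) with $\theta=v^n/2$. This gives $E\le2^nu^{n+1}G_{n-2}$.

In the other two classes we use Lemma~\ref{lem:ors}(b) with $\theta=2X_n$. It gives $E\le u\theta+T$, where $T=\sum_{l>i}|a_l|$ and $\uls(a_i)\le u\theta$. In class $\cP$, Lemma~\ref{lem:tail} gives $T<u\theta$, so $E<2u\theta=8u^{n+1}$.

In class $\cB$ we have $u\theta=2u^{n+1}$. If $T\ne0$, let $a_l$ be the first nonzero term after $a_i$. By \eqref{eq:div}, one of the following holds.
\begin{itemize}
\item $4\ufp(a_l)\le u\theta$. Then $T<|a_l|+\uls(a_l)\le2\ufp(a_l)\le u^{n+1}$.
\item $\ulp(y_{l-1})\le u\theta$. Then $T\le\sum_{h\ge l}|y_h|\le u^{n+1}/(1-u)$.
\end{itemize}
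In either case $E\le(3+2u)u^{n+1}$.

\medskip\noindent\emph{Lower bound for ulp-nonoverlapping inputs.} Let $\theta=v^n/2$ and take
\[
x=(-1,-v,\dots,-v^{n-2},\,v^{n-1}),\qquad
y=\bigl(-\tfrac12(1+3v)v^{n-1},\ \theta,\ v\theta,\ \dots,\ v^{n-2}\theta\bigr).
\]
Both are ulp-nonoverlapping, since $\ulp(y_0)=\theta$. Every operation is a pass-through by the criterion $|b|<8u^2\ufp(a)$, except for the following three. Values in column $j$ are in units of $v^j$.
\[
\begin{array}{cclll}
\text{column}&\text{row}&\text{exact sum}&\text{rounded}&\text{error}\\\hline
n-2&0&-(1+\frac12v+\frac32v^2)&-(1+v)&\frac12v(1-3v)\\
n-1&1&1+\frac12v\quad\text{(tie)}&1&\frac12v\\
n-1&0&\frac32-\frac32v\quad\text{(tie)}&\frac32-2v&\frac12v
\end{array}
\]
The last errors are $(\theta,\theta,v\theta,\dots,v^{n-2}\theta)$. Their ORS is $2\theta$, because $\RN(2\theta+v\theta)=2\theta$. Hence $E=v\theta G_{n-2}$, which equals the upper bound.

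\medskip\noindent\emph{Lower bounds for classes $\cP$ and $\cB$.} Take $x_j=u^j$ for $j\le n-2$, and
\begin{align*}
\cP:&\quad x_{n-1}=(\tfrac32+2u)u^{n-1}, & y&=\bigl(5u^{n-2},\ \tfrac52u^{n-1},\ (2+4u)u^n,\ (4-4u)u^{n+1},\ 0,\dots,0\bigr),\\
\cB:&\quad x_{n-1}=(\tfrac12+u)u^{n-1}, & y&=\bigl(5u^{n-2},\ 2u^{n-1},\ (1+2u)u^n,\ u^{n+1},\ 0,\dots,0\bigr).
\end{align*}
These inputs lie in the stated classes. The operations not listed below are pass-throughs by the same criterion. Each entry reads ``exact sum $\to$ (rounded sum, error)'', in units of $u^j$ in column $j$.
\[
\begin{array}{ccll}
\text{column}&\text{row}&\text{class }\cP&\text{class }\cB\\\hline
n-3&0&1+5u\to(1+4u,\ u)&1+5u\to(1+4u,\ u)\\
n-2&1&1+\frac52u\to(1+2u,\ \frac12u)&1+2u\to(1+2u,\ 0)\\
n-2&0&2+2u\to(2,\ 2u)&2+2u\to(2,\ 2u)\\
n-1&2&\frac32+4u+4u^2\to(\frac32+4u,\ 4u^2)&\frac12+2u+2u^2\to(\frac12+2u,\ 2u^2)\\
n-1&1&2+4u\to(2+4u,\ 0)&\frac12+2u\to(\frac12+2u,\ 0)\\
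n-1&0&4+4u\to(4,\ 4u)&\frac52+2u\to(\frac52,\ 2u)
\end{array}
\]
Apart from trailing zeros, the last errors are $u^n(4,\,0,\,4u,\,4u-4u^2)$ and $u^n(2,\,0,\,2u,\,u)$. Their ORS values are $4u^n$ and $2u^n$. Thus $E=(8-4u)u^{n+1}$ and $E=3u^{n+1}$, respectively.

In all three examples $|x_0|=\sigma=1$ and $|y_0|\le5u^2$.
\end{proof}

\begin{remark}
Suppose the sum in line 7 is accumulated in some other order, and $nu<1$. For ulp-nonoverlapping inputs and ties-to-even, Lemmas~\ref{lem:tail} and \ref{lem:size}(a) and the standard summation bound \cite{Higham} still give $E\le\frac12\gamma_{n-1}(1+G_{n-1})v^n\sigma$. To first order, this is the constant $(n-1)2^nu^{n+1}$ stated by Popescu.
\end{remark}

\section{Variants of the BaileyAdd Algorithm}\label{sec:variants}
The bounds for classes $\cP$ and $\cB$ used $\kappa=4$ in \eqref{eq:div}, and hence ties-to-even. We now show that this cannot be avoided. The question has a practical side, because the augmented addition recommended by IEEE 754-2019 \cite{IEEE} is 2Sum with ties broken toward zero.

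\begin{theorem}\label{thm:ties}
Consider Algorithm~\ref{alg} with $p\ge4$ and $n\ge3$.
\begin{enumerate}
\item[(a)] For ulp-nonoverlapping inputs, $E\le2^nu^{n+1}G_{n-2}\,\sigma$ under ties-to-zero, and $E\le2^{n+1}u^{n+1}G_{n-2}\,\sigma$ under any tie-breaking rule.
\item[(b)] Let $n\le p$. Under ties-to-zero, and also under ties-to-away, there are $\cB$-nonoverlapping inputs with $E=2^{n-2}u^{n+1}\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The first bound follows from Lemmas~\ref{lem:size}(a) and \ref{lem:ors}(a), as before.

For an arbitrary rule, we show by induction that the terms of $L_{j-1}$ are at most $X=v^j$ in magnitude. This is clear for $j=1$. Given it for $j$, Lemmas~\ref{lem:structure} and \ref{lem:tail} bound the total magnitude of $L_{j-1}$ by $cX$, where $c=1+1/(1-v)\le15/7$. Now go through column $j$, assuming that the errors produced so far are each at most $vX$. They form a sublist of $L_j$, so their total is at most $cvX$. The next exact sum is then at most $X+cX+cvX<4X$ in magnitude, and its error is at most $vX$. This completes the induction. Lemma~\ref{lem:ors}(a) with $\theta=v^n$ gives the second bound.

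(b) \emph{Ties-to-zero.} Take
\[
x_j=u^j,\quad y_j=-\tfrac12u^{j+1}\quad(j\le n-2),\qquad x_{n-1}=(1-u)u^{n-1},\quad y_{n-1}=2^{n-2}u^{n+1}.
\]
We claim that for $0\le r\le j\le n-2$,
\begin{equation}\label{eq:cascade}
e_{j-r,j}=\bigl(2^{r-1}+\tfrac12-2^ru\bigr)u^j,\qquad f_{j-r,j}=2^{r-1}u^{j+1}.
\end{equation}
For $r=0$ this says that the tie $1-u/2$ rounds to $1-u$. For $r\ge1$, induction shows that the exact sum is $2^{r-1}+\frac12-2^{r-1}u$ in units of $u^j$. Its ulp is $2^ru$, which divides $2^{r-1}+\frac12$ because $r\le p-1$. So it is again a tie, and rounding toward zero gives \eqref{eq:cascade}.

In the last column $y_{n-1}$ passes through $x_{n-1}$. The same calculation then gives \eqref{eq:cascade} for $j=n-1$ and $1\le r\le n-1$. The last errors are
\[
u^n\,(2^{n-2},\dots,2,1,\ 2^{n-2}u).
\]
All but the final term add up exactly to $(2^{n-1}-1)u^n$. The final term is half an ulp of this number, so $E=2^{n-2}u^{n+1}$.

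\emph{Ties-to-away.} Take $x_j=(-u)^j$ and $y_j=u(-u)^j$ for $j\le n-2$. The number $2^r(1+u)$ is a tie that rounds to $2^r(1+2u)$, and it equals $2^{r-1}(1+2u)+2^{r-1}$. By induction,
\[
e_{j-r,j}=2^r(1+2u)(-u)^j,\qquad f_{j-r,j}=2^r(-u)^{j+1}\qquad(0\le r\le j\le n-2).
\]
In units of $(-u)^{n-1}$, let $x_{n-1}=3h$ and $y_{n-1}=-uh$, where $h=2^{n-2}u\le\frac14$. Then $y_{n-1}$ passes through $x_{n-1}$. The subsequent exact sums are $2^r-1+3h$ for $r=1,\dots,n-1$, with ulp $2^ru$. They are FP numbers for $r\le n-2$, and the last is a tie with error $-h$. The last errors are thus $(-h,0,\dots,0,-uh)$, whose sum is again a tie. Hence $E=uh\cdot u^{n-1}=2^{n-2}u^{n+1}$.

Both pairs of inputs are $\cB$-nonoverlapping when $n\le p$, and have $\sigma=1$.
\end{proof}

We next keep ties-to-even and change the order of the additions. Let $(s_j,t_j)=\TS(x_j,y_j)$. In the \emph{forward order}, column $j$ starts from $s_j$ and visits rows $0,1,\dots,j-1$. In the \emph{listed order}, which is that of \cite[Algorithm 9]{Yang}, the earlier errors are summed first and $s_j$ is added last.

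Both orders can be described with registers $r_0,\dots,r_{n-2}$ having initial values $b_0,\dots,b_{n-2}$. For $j=1,\dots,n-1$, pass $j$ starts with $Q=\alpha_j$, performs
\[
(Q,r_k)\leftarrow\TS(Q,r_k)\qquad(k=0,\dots,j-1),
\]
and outputs $Q$. The result consists of $s_0$, these outputs, and a last sum, whose error is $E$. The data are as follows.
\[
\begin{array}{llll}
\text{forward:}&\alpha_j=s_j,&b_k=t_k,&\text{last sum }\ORS(r_0,\dots,r_{n-2},t_{n-1});\\
\text{listed:}&\alpha_j=t_{j-1},&b_k=s_{k+1},&\text{last sum }\ORS(r_{n-2},\dots,r_0,t_{n-1}).
\end{array}
\]

\begin{theorem}\label{thm:orders}
Let $n\ge3$ and let ties be broken to even. The following hold for both the forward and the listed order.
\begin{enumerate}
\item[(a)] If $p\ge8$ and the inputs are ulp-nonoverlapping, then $E\le96\cdot2^nu^{n+1}\sigma$.
\item[(b)] If $p\ge2n-2$, there are $\cB$-nonoverlapping inputs with $E=2^{n-2}u^{n+1}\sigma$.
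\end{enumerate}
\end{theorem}
\begin{proof}
(a) Make the reductions of Section~\ref{sec:prelim}. For $j\ge1$ we have $|s_j|\le\frac32v^j$ and $|t_{j-1}|\le\frac12v^j$. Put $\mu_k=\ulp(y_k)$ in the forward order and $\mu_k=\frac12\ulp(x_{k+1})$ in the listed order. Registers with $\mu_k=0$ are always zero and are ignored. Then
\[
\mu_k\mid b_0,\dots,b_k,\qquad |b_{k+1}|\le4\mu_k,\qquad \mu_{k+1}\le v\mu_k .
\]
For the listed order this uses $\frac12\ulp(x_j)\mid s_j$ \cite[Lemma 4.4]{Yang}, which holds because either $|y_j|\ge|x_j|/2$ or $|s_j|\ge|x_j|/2$.

The magnitude of $r_k$ never increases. So if currently $r_k\ne0$, every sum passed on by register $k$ so far is a multiple of $4\ufp(r_k)$. As in Lemma~\ref{lem:structure}, it follows that at every moment
\begin{equation}\label{eq:div2}
\min\bigl(\mu_i,4\ufp(r_k)\bigr)\mid r_i\qquad(k<i,\ r_k\ne0).
\end{equation}

Consider an initial segment of the registers in which all magnitudes are at most a power of two $\theta$. Let $m$ be its first index with $\mu_m\le\theta$; if there is none, let $m$ be its length. The segment splits into three parts, some of which may be empty.
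\begin{itemize}
\item The \emph{front} $r_0,\dots,r_{m-1}$. For nonzero terms with $k<i<m$ we have $\mu_i>|r_i|$, so \eqref{eq:div2} gives $4\ufp(r_k)\le\uls(r_i)$. By induction, the terms before a nonzero $r_i$ have total magnitude less than $\frac12\uls(r_i)$. Hence the front totals at most $\frac32\theta$.
\item The two terms $r_m,r_{m+1}$, which total at most $2\theta$.
\item The \emph{back} $r_{m+2},r_{m+3},\dots$, which totals at most $4\theta(v+v^2+\cdots)\le5v\theta$.
\end{itemize}
The total magnitude of the segment is therefore at most $(\frac72+5v)\theta$.

We claim that $r_0,\dots,r_{j-1}$ are bounded by $\theta=4v^j$ before pass $j$, and by $v\theta$ after it. The first assertion follows from the preceding pass and $|b_{j-1}|\le\frac32v^j$. During the pass, suppose the registers already updated are bounded by $v\theta$, so that they total at most $4v\theta$. The next exact sum has magnitude at most
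\[
|\alpha_j|+(\tfrac72+5v)\theta+4v\theta\le(\tfrac{31}8+9v)\theta\le4\theta,
\]
since $v\le2^{-7}$. Its error is at most $v\theta$, which proves the claim.

For the last sum let $\theta=4v^n$ and $\tau=2v\theta$. Multiples of $\tau$ in $[-4\theta,4\theta]$ are FP numbers. Split the front at its last term that is not a multiple of $\tau$, if there is one. As long as the running sums stay within $4\theta-\tau$ in magnitude, the errors are bounded as follows, in either direction of summation.
\begin{itemize}
\item The front terms before the split, together with the back, contribute at most $\frac14\tau+\frac52\tau$, by Lemma~\ref{lem:basic}(a).
\item The term at the split, $r_m$, $r_{m+1}$ and $t_{n-1}$ contribute at most $\frac12\tau$ each.
\item The rest of the front is a consecutive block of multiples of $\tau$. Enclose the running sum entering this block in $[A,A+\tau]$ with $\tau\mid A$. After terms with sum $S$ have been added, both the exact and the computed value lie in $[A+S,A+S+\tau]$, by monotonicity of $\RN$. So the net error of the block is at most $\tau$ at every step.
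\end{itemize}
The accumulated error is thus always below $6\tau$. The summands total at most $(\frac{29}8+5v)\theta\le4\theta-7\tau$ in magnitude, so by induction the running sums do stay in the required range. Hence $E\le6\tau=96\cdot2^nu^{n+1}$.

(b) Put $M_j=v^j/4$, $c_j=4^{1-j}$ and $z_j=(c_j+u)M_j$. Take
\[
x=(1,\ u,\ z_2,\dots,z_{n-1}),\qquad y=\bigl(\tfrac12u+u^2,\ z_2,\dots,z_{n-1},\ uM_n\bigr).
\]
For $2\le j\le n-1$ the hypothesis on $p$ gives $4u\le c_j\le\frac14$, and hence $(u/2)^j\le z_j\le\frac54(u/2)^j$. Also $uM_n=2u^2M_{n-1}<u\,\ufp(z_{n-1})$. It follows that both inputs are $\cB$-nonoverlapping, that $\sigma=1$, and that $(s_j,t_j)=(x_j,y_j)$ for all $j$.

In either order, pass 1 rounds the tie $u(\frac32+u)$ and leaves $r_0=u^2=M_2$. For $j\ge2$, both orders have $\alpha_j=b_{j-1}=z_j$. We claim that pass $j$ leaves exactly two nonzero values in $r_0,\dots,r_{j-1}$, both equal to $M_{j+1}/2$.

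In units of $M_j$, the pass starts from $c_j+u$. It first adds $1$ if $j=2$, and $\frac12$ twice if $j>2$. The intermediate sum $\frac12+c_j+u$ is an FP number. The sum $1+c_j+u$ is a tie and rounds to $1+c_j$. The pass then adds $b_{j-1}$, and the tie $1+2c_j+u$ rounds to $1+2c_j$. Each tie leaves the error $uM_j=M_{j+1}/2$, which proves the claim.

The nonzero terms of the last sum are therefore $M_n/2$, $M_n/2$, $uM_n$, in this order. Hence $E=uM_n=2^{n-2}u^{n+1}$.
\end{proof}

\section{Some Remarks}
\subsection{The error after renormalization}
Truncation to $n$ terms can hide $E$, but a single cancelling pair exposes it. Take an $(n-1)$-term example from Theorem~\ref{thm:ties}(b) or \ref{thm:orders}(b). Prepend $1/u$ to $x$ and $-1/u$ to $y$. The inputs remain $\cB$-nonoverlapping, the first output is zero, and the other $n$ outputs are those of the example.

A renormalization by 2Sum never increases the number of nonzero terms, so it has nothing to truncate. The exact sum is $1+O(u)$. The final relative error is therefore $(1+O(u))2^{n-3}u^n$. On the same inputs, Algorithm~\ref{alg} with ties-to-even has relative error at most $(3+O(u))u^n$, by Theorem~\ref{thm:main}. Changing only the tie-breaking rule, or only the order, can thus cost about $n-5$ bits of the final result.

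\subsection{Fast2Sum in the renormalization}
For the diagram, Yang shows that the VecSum step of the renormalization may use Fast2Sum, under a restriction on $n$ and $p$ \cite[Theorem 4.2]{Yang}. This conclusion does not extend to the other two orders. Let $n\ge4$ and $\varepsilon=u/4$. For the following $\cB$-nonoverlapping inputs, padded with zeros, every 2Sum either cancels exactly or returns its operands sorted by magnitude.
\[
\begin{array}{llll}
\text{order}&x&y&\text{output}\\\hline
\text{forward}&(1,\varepsilon,-\varepsilon^2,\varepsilon^3)&(\varepsilon^2,\varepsilon^4)&(1,\varepsilon,\varepsilon^4,\varepsilon^3,0,\dots)\\
\text{listed}&(1,\varepsilon,-\varepsilon^3,\varepsilon^5)&(\varepsilon^2,\varepsilon^3,\varepsilon^4)&(1,\varepsilon,\varepsilon^2,\varepsilon^5,\varepsilon^4,0,\dots)
\end{array}
\]
VecSum starts from the tail and reaches $\mathrm{Fast2Sum}(\varepsilon b,b)$ with $b=\varepsilon^3$ or $b=\varepsilon^4$. This computes $s=b$ and $t=\RN(b-\RN(s-\varepsilon b))=0$. The term $\varepsilon^4$, respectively $\varepsilon^5$, is lost however large $n$ is. An implementation relying on Yang's theorem should therefore follow the diagram in \cite{Yang} rather than the listing.

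\section{Conclusion}
Under ties-to-even, the factor $(n-1)(3^n-2^n)$ in the error bound for Bailey's addition diagram can be replaced by $2^n$, $8$ or $3$, according to the input class. For $n\ge4$ none of these leading constants can be improved. With ties-to-zero, ties-to-away or either of the two other orders, the error is of order $2^nu^{n+1}$ even for the strictest class, in the ranges of Theorems~\ref{thm:ties} and \ref{thm:orders}. For those variants we have not determined the best constants, or whether the growth persists for larger $n$.

\begin{thebibliography}{9}
\bibitem{HLB} Y.~Hida, X.~S.~Li and D.~H.~Bailey. Algorithms for quad-double precision floating point arithmetic. In \emph{Proc.\ 15th IEEE Symposium on Computer Arithmetic}, 155--162, 2001.
\bibitem{Popescu} V.~Popescu. \emph{Towards fast and certified multiple-precision libraries}. PhD thesis, \'Ecole normale sup\'erieure de Lyon, 2017. (The bound is quoted here from \cite{Yang}.)
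\bibitem{Yang} Y.~Yang. A note on the renormalization of floating-point expansions. arXiv:2611.35409, 2026.
\bibitem{JMP} M.~Joldes, J.-M.~Muller and V.~Popescu. Tight and rigorous error bounds for basic building blocks of double-word arithmetic. \emph{ACM Trans.\ Math.\ Software} 44(2), 2017.
\bibitem{YangDW} Y.~Yang, X.~Lyu, S.~He, X.~Lu, J.~Qi and Z.~Li. On the robustness of double-word addition algorithms. arXiv:2404.05948, 2024.
\bibitem{ZA} D.~K.~Zhang and A.~Aiken. Automatic verification of floating-point accumulation networks. arXiv:2505.18791, 2025.
\bibitem{Shewchuk} J.~R.~Shewchuk. Adaptive precision floating-point arithmetic and fast robust geometric predicates. \emph{Discrete Comput.\ Geom.} 18, 305--363, 1997.
\bibitem{Higham} N.~J.~Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd edition. SIAM, 2002.
\bibitem{IEEE} \emph{IEEE Standard for Floating-Point Arithmetic}. IEEE Std 754-2019.
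\end{thebibliography}

\end{document}
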